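# Conservative Learning of Indexed Families with Coins and Oracles

Claude

*Autonomous unpublished manuscript*

## Uniformly Reflected Degrees and Oracle Complexities

**Abstract.** An indexed family *reflects* a set $A$ if the oracles that allow it to be learned from positive data are exactly those computing $A$. Meyer proved that every set recursive in the halting problem $\mathcal K$ is reflected, for proper conservative learning, by a family that can be learned without an oracle with probability $1/2$.

We determine exactly how far this theorem extends when, as in her proof, one fixed procedure has to recover $A$ from the hypotheses of any successful learner. For proper, class preserving and class comprising hypothesis spaces alike, the sets reflected in this uniform sense are those that compute $\Pi_2$ certificates for their own values. Probability $1/2$ is always attainable. These sets include all sets r.e. in and above a set recursive in $\mathcal K$, and hence sets incomparable with $\mathcal K$. Above $\mathcal K$, they are exactly the sets whose degree is r.e. in $\mathcal K$. The same families reflect these sets for monotonic learning.

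For proper and class preserving conservative learning, we also characterize all nonempty classes of successful oracles, with no uniformity assumption. Each of them occurs at probability $1/2$. It occurs at a probability strictly between $1/2$ and $1$ if and only if it contains $\mathcal K$, and then one family serves all probabilities below $1$. Finally, we construct a set that is reflected for proper conservative learning, but not uniformly.

# 1 Introduction, Preliminaries and Results

## 1.1 Introduction

### 1.1.1 Motivation

In Gold's model [4], a learner reads the elements of an unknown language and has to converge to a description of it. A *conservative* learner (Angluin [1]) keeps each hypothesis until the data contradict it. Such a learner cannot recover from guessing a proper superset of its target. It therefore needs to know when a guess is safe, and this knowledge may be noncomputable.

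Two resources can help. The learner may toss coins and accept some risk of failure, or it may consult an oracle. We ask which oracles are needed to replace the coins.

### 1.1.2 Oracle Complexity

This question was studied by Meyer [9, 10]. She defined the *oracle complexity* of an indexed family as the class of oracles with which it can be learned. Her main theorem on this notion [9, Theorem 3.2.2] states that, for every nonrecursive $A\le_T\mathcal K$, the class $\{B\mid A\le_T B\}$ is the proper conservative oracle complexity of a family that is properly conservatively learnable with probability $1/2$.

Meyer also sketched a version for each fixed probability below $1$ [9, Theorem 3.2.8], and conjectured that her family stays equally hard for class preserving hypothesis spaces [9, Conjecture 3.2.5]. For class preserving and class comprising spaces, and for monotonic learning, she realized the r.e. degrees and the degree of $\mathcal K'$ [9, Corollaries 3.2.1 and 3.2.21]. Her dissertation ends by asking which sets, and which classes of sets, can be captured by indexed families. A related result of Stephan [12] says that the oracle $\mathcal K$ gives conservative learners of indexed families the power of unconstrained learners without an oracle.

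Our proofs use several earlier ideas. The description of conservative learners by finite tell-tale sets is due to Angluin [1] and to Zeugmann, Lange and Kapur [14]. The link between $\Pi_2$ singletons and fast growing functions goes back to Jockusch and McLaughlin [6]; see also Groszek and Slaman [5] and Gerdes [3]. Two arguments in Section 3.2 are adapted from Kalimullin's work on relative computable categoricity [7, 8].

## 1.2 Preliminaries

### 1.2.1 Standard definitions

For recursion theory we follow Soare [11]. Finite objects are coded by natural numbers, and sets are identified with their characteristic functions. We write $Z{\restriction}s$ for the initial segment of $Z$ of length $s$, and $\sqsubseteq$ for the prefix relation. A function $g$ is a *majorant* of $f$ if $g(k)\ge f(k)$ for all $k$.

We use the Limit Lemma and Post's theorem freely. In particular, the $\Sigma_2$ relations are those r.e. in $\mathcal K$. The $\Pi_2$ relations are closed under existential quantifiers with a $\mathcal K$-recursive bound.

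### 1.2.2 Definitions from Inductive Inference

An *indexed family* $\mathcal L=(L_i)_{i\in\mathbb N}$ is a uniformly decidable sequence of nonempty sets, called its *members*. A *hypothesis space* for $\mathcal L$ is a uniformly decidable sequence $\mathcal G=(G_h)_{h\in\mathbb N}$ in which every member occurs. It is

- an $E$-space (*proper*) if $\mathcal G=\mathcal L$;
- an $\varepsilon$-space (*class preserving*) if every $G_h$ is a member;
- a $C$-space (*class comprising*) in any case.

As usual, the prefix $\varepsilon$ is omitted from the names of learning types.

A *text* $\tau$ for $L$ is an infinite sequence with range $L$, and $\tau_x$ consists of its first $x+1$ entries. A *learner* $M$ is a total map, not necessarily computable, from nonempty finite sequences to $\mathbb N\cup\{\bot\}$. It may output $\bot$ only before its first hypothesis.

The learner is *$\mu$-successful* on a text $\tau$ for $L$ if $M(\tau_x)$ converges to some $h$ with $G_h=L$, and the following holds whenever $x<y$ and $M(\tau_x)\ne\bot$.

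- For $\mu=COV$ (conservative learning [1]): if $M(\tau_y)\neq M(\tau_x)$, then $\operatorname{range}(\tau_y)\not\subseteq G_{M(\tau_x)}$.
- For $\mu=MON$ (monotonic learning [13]): $G_{M(\tau_x)}\cap L\subseteq G_{M(\tau_y)}$.

It *$\mu$-identifies* $\mathcal L$ if it is $\mu$-successful on all texts for all members. We write $\mathcal L\in\lambda\mu[B]$ if some $B$-recursive learner does so with respect to some $\lambda$-space. The hypothesis space has no access to $B$. Meyer requires oracle machines to be total for every oracle, and the machines constructed below have this property.

A *probabilistic machine* is a total algorithm that tosses one fair coin for each datum and is a learner for every sequence of tosses. We write $\mathcal L\in\lambda\mu_{prob}(p)$ if, with respect to some $\lambda$-space, such a machine is $\mu$-successful with probability at least $p$ on each text for each member.

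### 1.2.3 The key definitions

**Definition 1.2.1.** The *oracle complexity* of $\mathcal L$ is $\mathcal O_{\lambda\mu}(\mathcal L)=\{B\mid\mathcal L\in\lambda\mu[B]\}$.

(A) $\mathcal L$ *reflects* $A$ for $\lambda\mu$ if $\mathcal O_{\lambda\mu}(\mathcal L)=\{B\mid A\le_TB\}$.

(B) $\mathcal L$ *uniformly reflects* $A$ for $\lambda\mu$ if $\mathcal L\in\lambda\mu[A]$ and, for every $\lambda$-space $\mathcal G$, there is a Turing functional $\Gamma$ such that $\Gamma^M=A$ for all learners $M$ that $\mu$-identify $\mathcal L$ with respect to $\mathcal G$.

Notion (A) is Meyer's "$A$-difficult", and (B) implies (A). Notion (B) strengthens her "maximal complicated" [9, Definition 3.2.2], where the decision procedure for $A$ may also use the learner's oracle. The procedure in her proof of Theorem 3.2.2 inspects only hypotheses, as (B) requires.

**Definition 1.2.2.** A set $A$ is *self-certifying* if there are a $\Pi_2$ relation $R$ and a total function $w\le_TA$ such that, for all $x,a,y$,
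$$R(x,a,y)\ \Rightarrow\ A(x)=a,\qquad\text{and}\qquad R(x,A(x),w(x)).$$

Without the condition $w\le_TA$, this would say exactly that $A\le_T\mathcal K'$.

**Definition 1.2.3.** A *bounding problem* $(X,t)$ consists of a uniformly recursive sequence $X=(X_i)_{i\in\mathbb N}$ of total functions, possibly with repetitions, and a map $t\colon\{X_i\mid i\in\mathbb N\}\to\mathbb N$ such that the relation $n\le t(X_i)$ is $\Sigma_2$ in $(i,n)$.

A *solution* is a partial function $\psi$ such that

1. $\psi(i)\ge t(X_i)$ for all $i\in\operatorname{dom}\psi$, and
2. every $X_j$ equals $X_i$ for some $i\in\operatorname{dom}\psi$.

Let $\mathrm{Sol}_E(X,t)$ be the class of all $B$ for which there is a partial $B$-recursive solution. Let $\mathrm{Sol}_\varepsilon(X,t)$ be the union of the classes $\mathrm{Sol}_E(X',t)$, where $X'$ ranges over the uniformly recursive sequences listing the same functions as $X$.

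## 1.3 Results

The main theorem extends Meyer's sufficient condition to a characterization.

**Theorem 1.3.1.** *Let $A\subseteq\mathbb N$.*

*(a) For each $\lambda\in\{E,\varepsilon,C\}$, the following are equivalent.*

1. *$A$ is self-certifying.*
2. *Some indexed family uniformly reflects $A$ for $\lambda COV$.*
3. *Some family in $\lambda COV_{prob}(1/2)\cap\lambda MON_{prob}(1/2)$ uniformly reflects $A$ for both $\lambda COV$ and $\lambda MON$.*

*(b) Let $\lambda\in\{E,\varepsilon\}$ and $1/2<p<1$. Some family in $\lambda COV_{prob}(p)$ reflects $A$ for $\lambda COV$ if and only if $A\le_T\mathcal K$. In that case, a single family in $\bigcap_{q<1}ECOV_{prob}(q)$ uniformly reflects $A$ for both $ECOV$ and $COV$.*

The remaining cases are $p=1$, and $\lambda=C$ with $p>1/2$. There Meyer showed that $\lambda COV_{prob}(p)$ equals the deterministic class [9, Sections 2.1.3 and 2.3], so only recursive sets are reflected.

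The self-certifying sets include all sets recursive in $\mathcal K$, all sets r.e. in and above $\mathcal K$, and some sets incomparable with $\mathcal K$ (Section 3.2). The theorem also provides families with the property predicted by Meyer's Conjecture 3.2.5. Our families differ from hers, and we make no claim about her particular construction. In (b), the equivalence for $\lambda=E$ and fixed $p$ follows from her Theorems 3.1.1 and 3.2.8. The class preserving case and the single family for all probabilities are new.

The second theorem treats arbitrary classes of oracles and assumes no uniformity. It answers Meyer's closing question on classes of sets for proper and class preserving conservative learning.

**Theorem 1.3.2.** *Let $\lambda\in\{E,\varepsilon\}$, and let $\mathcal O$ be a nonempty class of oracles.*

*(a) The following are equivalent.*

1. *$\mathcal O=\mathcal O_{\lambda COV}(\mathcal L)$ for some indexed family $\mathcal L$.*
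2. *$\mathcal O=\mathcal O_{\lambda COV}(\mathcal L)$ for some $\mathcal L\in ECOV_{prob}(1/2)$.*
3. *$\mathcal O=\mathrm{Sol}_\lambda(X,t)$ for some bounding problem $(X,t)$.*

*(b) For $1/2<p<1$, the following are equivalent.*

1. *$\mathcal O=\mathcal O_{\lambda COV}(\mathcal L)$ for some $\mathcal L\in\lambda COV_{prob}(p)$.*
2. *$\mathcal O=\mathcal O_{\lambda COV}(\mathcal L)$ for some $\mathcal L\in\bigcap_{q<1}ECOV_{prob}(q)$.*
3. *$\mathcal K\in\mathcal O$, and $\mathcal O=\mathrm{Sol}_\lambda(X,t)$ for some bounding problem $(X,t)$.*

The last theorem shows that uniformity cannot be dropped from Theorem 1.3.1(a).

**Theorem 1.3.3.** *Some set that is not self-certifying is reflected for $ECOV$ by a family in $ECOV_{prob}(1/2)$.*

# 2 Oracle Complexities in the Probabilistic Learning Classes

## 2.1 Learning from lists of safe pairs

We begin with a relativized form of the tell-tale characterization of conservative learning (cf. [14]). Fix $\mathcal L$ and $\mathcal G$.

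A *pair* $(D,h)$ consists of an index $h$ and a finite set $D\subseteq G_h$. It *describes* $G_h$, and we write $(D,G_h)$ when the index is evident. The pair is *harmless for* $L$ unless $D\subseteq L\subsetneq G_h$. It is *safe* if it is harmless for every member, that is, if
$$\forall i\ \big(D\not\subseteq L_i\ \vee\ L_i\not\subseteq G_h\ \vee\ G_h\subseteq L_i\big).$$
Thus safety is a $\Pi_2$ property. It persists when $D$ is enlarged within $G_h$. A *cover* is a set of safe pairs in which every member is described.

Every enumeration procedure for a set $W$ of pairs defines a *list learner*.

> **Learner $M_W$, on input $\tau_x$.** If there is a previous hypothesis and it contains $\operatorname{range}(\tau_x)$, repeat it. Otherwise run the enumeration of $W$ for $x$ steps, and output $h$ for the first listed pair $(D,h)$ with $D\subseteq\operatorname{range}(\tau_x)\subseteq G_h$. If there is no such pair, repeat the previous output, which initially is $\bot$.

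**Lemma 2.1.1.**

*(a) If all pairs in $W$ are harmless for $L$ and one of them describes $L$, then $M_W$ is $COV$-successful on every text for $L$.*

*(b) Suppose that $M$ $COV$-identifies $\mathcal L$, or that $M$ $MON$-identifies $\mathcal L$ and $\mathcal G$ is class preserving. Then the pairs $(\operatorname{range}(\sigma),M(\sigma))$ with $M(\sigma)\neq\bot$ and $\operatorname{range}(\sigma)\subseteq G_{M(\sigma)}$ form a cover.*

*Consequently, $\mathcal L\in\lambda COV[B]$ if and only if some $\lambda$-space has a $B$-r.e. cover.*

PROOF. (a) The learner is conservative by construction. Each hypothesis it adopts comes from a harmless pair with $D\subseteq L$. Hence the hypothesis either equals $L$ or omits an element of $L$. In the second case it is eventually contradicted and cannot be adopted again.

Fix a pair in $W$ describing $L$. From some time on, this pair is listed and fits the data. After that time, $\bot$ and every contradicted hypothesis are replaced, using a pair listed no later than the fixed one. There are finitely many such pairs. So a correct hypothesis is eventually held, and it is never abandoned.

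(b) Every member is described, because $M$ converges on its texts. Suppose that $\operatorname{range}(\sigma)\subseteq L\subsetneq H=G_{M(\sigma)}$ for a member $L$, and extend $\sigma$ to a text for $L$. A conservative learner keeps $H$ forever and fails. A monotonic learner must output $L$ on some longer initial segment. In the class preserving case $H$ is a member, and this segment extends to a text for $H$. On that text, the change from $H$ to $L$ violates monotonicity. ⋄

The following upper bound is due to Meyer [9, Corollary 3.1.3]. We include a short proof.

**Lemma 2.1.2.** *If $p>1/2$ and $\mathcal L\in\lambda COV_{prob}(p)$, then $\mathcal L\in ECOV[\mathcal K]$.*

PROOF. The oracle $\mathcal K$ decides whether $G_h=L_i$. It can therefore enumerate all pairs $(\operatorname{range}(\sigma),L_i)$ such that $\operatorname{range}(\sigma)\subseteq L_i$ and the machine outputs an index of $L_i$ on $\sigma$ with probability greater than $1/2$.

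Every member is described by such a pair. If $\operatorname{range}(\sigma)\subseteq L\subsetneq L_i$ for a member $L$, all these runs would fail on a text for $L$ extending $\sigma$. The success probability would then be below $1/2$. Hence the pairs are safe, and Lemma 2.1.1 applies. ⋄

## 2.2 Conservative Learning with probability $1/2$

**Theorem 2.2.1.** *For every bounding problem $(X,t)$ there is a family $\mathcal L(X,t)\in ECOV_{prob}(1/2)$ with*
$$\mathcal O_{\lambda COV}(\mathcal L(X,t))=\mathrm{Sol}_\lambda(X,t)\qquad\text{for both }\lambda\in\{E,\varepsilon\}.$$

PROOF. Each function $X_i$ gets a language made of infinitely many infinite columns. We add the unions of its initial columns up to height $t(X_i)$. A learner can then safely guess the whole language only after finding a bound on $t(X_i)$.

The universe consists of *cells* $[\rho,n]$ and *markers* $\#(i,n,j,d)$. Here $\rho$ is a nonempty finite sequence of numbers, and $n$ is the *height* of the cell. For a function $Z$, put
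$$\mathrm{Col}(Z,n)=\{[Z{\restriction}s,n]\mid s\ge1\},\qquad V(Z,n)=\bigcup_{m\le n}\mathrm{Col}(Z,m),\qquad U(Z)=\bigcup_{m}\mathrm{Col}(Z,m).$$
Choose a recursive $Q$ such that $n\le t(X_i)$ if and only if $\exists j\,\forall d\;Q(i,n,j,d)$. The family $\mathcal L(X,t)$ lists all $U(X_i)$ and, for all $i,j$ and $n\ge1$, the following sets $V_{i,n,j}$.

1. If $Q(i,n,j,d)$ holds for all $d$, then $V_{i,n,j}=V(X_i,n)$.
2. If $d$ is least such that $Q(i,n,j,d)$ fails, then
$$V_{i,n,j}=V(X_i,n-1)\cup\{[X_i{\restriction}s,n]\mid1\le s\le d+1\}\cup\{\#(i,n,j,d)\}.$$

The cell $[X_i{\restriction}s,n]$ lies in $V_{i,n,j}$ exactly when $Q(i,n,j,d)$ holds for all $d<s-1$. The marker $\#(i,n,j,d)$ lies in it exactly when $d$ is the first failure. Hence this is an indexed family. It has the following properties.

- **(P1)** For each member $H$ there is a unique function $Z$, its *spine*, with $\mathrm{Col}(Z,0)\subseteq H$. The spine is one of the $X_i$, and all cells of $H$ lie in $U(Z)$. The spine is computable from a decision procedure for $H$. Members comparable under inclusion have the same spine.
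- **(P2)** Each marker lies in at most one member. The unmarked members with spine $Z$ are $U(Z)$ and the sets $V(Z,n)$ with $1\le n\le t(Z)$.
- **(P3)** The cells of a member with spine $Z$ form an initial segment of $U(Z)$, ordered first by height and then by length.

Let $W_0$ consist of all pairs $(\{[X_i{\restriction}1,n]\},V_{i,n,j})$.

**Claim 1.** *All pairs in $W_0$ are safe. If $n\ge t(Z)$, then $(\{[Z{\restriction}1,n+1]\},U(Z))$ is safe.*

*Proof (of the claim).* Let $L$ be a member with $[X_i{\restriction}1,n]\in L\subseteq V_{i,n,j}$. If $L$ is marked, then $L=V_{i,n,j}$ by (P2). Otherwise (P1) and (P2) give $V(X_i,n)\subseteq L$. Then $V_{i,n,j}$ contains all of $\mathrm{Col}(X_i,n)$, so $V_{i,n,j}=V(X_i,n)=L$.

By (P1) and (P2), the members properly contained in $U(Z)$ have no cell of height above $t(Z)$. This gives the second assertion. *end (of Proof)*

Let $X'$ list the same functions as $X$, and let $\psi$ be a partial $B$-recursive solution of $(X',t)$. Add to $W_0$ the pairs
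$$(\{[X'_i{\restriction}1,\psi(i)+1]\},\,U(X'_i)),\qquad i\in\operatorname{dom}\psi .$$
By Claim 1 this is a $B$-r.e. cover in the class preserving space obtained by adding the sets $U(X'_i)$ to $\mathcal L(X,t)$. If $X'=X$, the proper space suffices. Hence $\mathrm{Sol}_\lambda(X,t)\subseteq\mathcal O_{\lambda COV}(\mathcal L(X,t))$.

**Claim 2.** *Let $\mathcal G$ be class preserving, and let $X'_h$ be the spine of $G_h$. From any enumeration of a cover one can uniformly compute a solution of $(X',t)$.*

*Proof (of the claim).* By (P1), $X'$ is uniformly recursive and lists the same functions as $X$. Given $h$, search for a pair $(D,h)$ in the cover and a number $n\ge1$ such that
$$D\subseteq V(X'_h,n)\qquad\text{and}\qquad[X'_h{\restriction}1,n+1]\in G_h .$$
Let $\psi(h)$ be the first such $n$ found. By (P3), $V(X'_h,n)\subsetneq G_h$. Since the pair is safe, $V(X'_h,n)$ is not a member, so $n>t(X'_h)$ by (P2).

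The search succeeds whenever a pair $(D,h)$ in the cover describes some $U(Z)$. Thus each listed function $Z$ has an index in $\operatorname{dom}\psi$. *end (of Proof)*

Together with Lemma 2.1.1, Claim 2 gives the reverse inclusion for $\lambda=\varepsilon$. In the proper space, each index $h$ effectively determines an $i$ with $X'_h=X_i$. Assign to $i$ the first value $\psi(h)$ found for such an $h$. This solves $(X,t)$ and gives the reverse inclusion for $\lambda=E$.

Finally, let $W_1$ consist of the pairs $(\emptyset,U(X_i))$. They are harmless for every $U(Z)$. By Lemma 2.1.1(a), $M_{W_1}$ learns every $U(X_i)$, and $M_{W_0}$ learns every $V_{i,n,j}$. A machine that uses its first coin to choose between these learners succeeds with probability at least $1/2$. ⋄

## 2.3 Conservative Learning with probability close to 1

**Theorem 2.3.1.** *Let $(X,t)$ be a bounding problem with $\mathcal K\in\mathrm{Sol}_\varepsilon(X,t)$. Then there is a bounding problem $(Y,t^*)$ such that $\mathrm{Sol}_\lambda(Y,t^*)=\mathrm{Sol}_\lambda(X,t)$ for both $\lambda\in\{E,\varepsilon\}$, and*
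$$\mathcal L(Y,t^*)\in\bigcap_{q<1}ECOV_{prob}(q).$$

PROOF. We approximate a bound on $t$. Whenever the approximation changes, the spine splits into infinitely many copies. A premature guess is dangerous only if it picks the target's copy, and a random guess rarely does so. Spreading the risk over copies is an idea of Meyer [9, Theorems 2.1.1 and 3.2.8]. Here the splitting must depend on the function and not on its index, since otherwise it could change the oracle complexity.

Let $\psi$ be a partial $\mathcal K$-recursive solution for some listing $X'$. Given $i$, the oracle $\mathcal K$ can find $h\in\operatorname{dom}\psi$ with $X'_h=X_i$. By the Limit Lemma there is therefore a recursive function $u$ such that $\lim_su(i,s)$ exists and is at least $t(X_i)$, for every $i$.

If $\pi$ is an initial segment of some $X_i$, let $e(\pi)$ be the least such $i$, and put $b(\pi)=u(e(\pi),|\pi|)$. Both functions are partial recursive. Let $Z$ be one of the $X_i$. Then $e(Z{\restriction}s)$ converges to the least index of $Z$. Hence $b(Z{\restriction}s)$ converges, and
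$$\lim_s b(Z{\restriction}s)\ \ge\ t(Z).\tag{1}$$
Call $x$ a *changing point* of $Z$ if $b(Z{\restriction}(x+1))\ne b(Z{\restriction}x)$. This depends only on $Z{\restriction}(x+1)$, and $Z$ has finitely many changing points.

For an eventually constant sequence $r$ of numbers, given by a finite code, define
$$Z^r(x)=\begin{cases}\langle Z(x),r(x)\rangle&\text{if $x$ is a changing point of $Z$,}\\ \langle Z(x),0\rangle&\text{otherwise.}\end{cases}$$
Let $Y$ list the functions $X_i^r$, indexed by $(i,r)$, and put $t^*(Z^r)=t(Z)$. This is well defined because $Z$ is the first component of $Z^r$. Thus $(Y,t^*)$ is a bounding problem.

A solution $\psi$ for a listing $X'$ gives the solution $(i,r)\mapsto\psi(i)$ for the listing $((X'_i)^r)_{i,r}$. Conversely, taking first components turns any listing $Y'$ into a listing $X'$, and a solution for $Y'$ is also one for $X'$. A solution $\psi^*$ for $Y$ itself gives a solution for $X$ by assigning to $i$ the first value $\psi^*(i,r)$ found. Hence both solution classes are preserved.

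Fix $c\ge1$. We enumerate a random list $W$ of pairs for the proper space of $\mathcal L(Y,t^*)$. It contains the safe list $W_0$ of this family. In addition, for each sequence $\rho$ of length $s\ge c$ that is an initial segment of a function in $Y$, it contains one pair, chosen as follows.

1. Write $\rho(x)=\langle\pi(x),r_x\rangle$ for $x<s$, and let $i=e(\pi)$.
2. Toss $s$ coins to choose $v<2^s$ uniformly, and put $r=(r_0,\dots,r_{s-1},v,v,\dots)$.
3. List the pair $(\{[\rho,b(\pi)+1]\},\,U(X_i^r))$.

The changing points below $s$ depend only on $\pi$. Hence $\rho\sqsubseteq X_i^r$, and the object in step 3 is a pair. We use at most one coin per enumeration step, so $M_W$ is a probabilistic machine.

Fix a target $L$, and write its spine as $Z^{r'}$.

**Claim 1.** *For every sequence of coin tosses, some pair in $W$ describes $L$.*

*Proof (of the claim).* Because of $W_0$, we need only consider $L=U(Z^{r'})$. Choose $s\ge c$ beyond all changing points of $Z$ and so large that $X_{e(Z{\restriction}s)}=Z$. The pair for $\rho=Z^{r'}{\restriction}s$ describes $L$, whatever $v$ is. *end (of Proof)*

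**Claim 2.** *With probability at least $1-2^{1-c}$, all pairs in $W$ are harmless for $L$.*

*Proof (of the claim).* Suppose that the pair for $\rho$, of length $s$, is not harmless. Then
$$[\rho,b(\pi)+1]\in L\subsetneq U(X_i^r).$$
By (P1) and (P2), we have $\rho=Z^{r'}{\restriction}s$, $X_i^r=Z^{r'}$, and $L=V(Z^{r'},m)$ for some $m$ with $b(Z{\restriction}s)<m\le t(Z)$.

By (1), $Z$ has a changing point $x\ge s$. Take the least one, which does not depend on the coins. The equation $X_i^r=Z^{r'}$ gives $X_i=Z$, and at $x$ it forces $v=r'(x)$. This has probability at most $2^{-s}$. Only one $\rho$ of each length is relevant, so the total risk is at most $\sum_{s\ge c}2^{-s}=2^{1-c}$. *end (of Proof)*

By Lemma 2.1.1(a), $M_W$ succeeds with probability at least $1-2^{1-c}$. The family does not depend on $c$, which proves the theorem. ⋄

## 2.4 Characterization of the oracle complexities

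PROOF (of Theorem 1.3.2). (a) Theorem 2.2.1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial.

For $1\Rightarrow3$, let $X_i$ be the characteristic function of $L_i$. Since $\mathcal O\neq\emptyset$, Lemma 2.1.1 shows that every member is described by a safe pair. Let $t(X_i)$ be the least $n$ such that $(L_i\cap[0,n),L_i)$ is safe. This depends only on the set $L_i$. Moreover, $n\le t(X_i)$ says that the pairs for all $m<n$ are unsafe, which is $\Sigma_2$.

The class preserving spaces $\mathcal G$ correspond exactly to the listings $X'$, and $\mathcal L$ corresponds to $X$. A solution $\psi$ yields the cover
$$\{(G_h\cap[0,\psi(h)),h)\mid h\in\operatorname{dom}\psi\}.$$
Conversely, an enumerated cover yields a solution: given $h$, wait for a pair $(D,h)$ and output the least $n$ with $D\subseteq[0,n)$. By Lemma 2.1.1, $\mathcal O_{\lambda COV}(\mathcal L)=\mathrm{Sol}_\lambda(X,t)$.

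(b) Part (a) and Lemma 2.1.2 give $1\Rightarrow3$. Since $\mathrm{Sol}_E\subseteq\mathrm{Sol}_\varepsilon$, Theorems 2.3.1 and 2.2.1 give $3\Rightarrow2$. The implication $2\Rightarrow1$ is trivial. ⋄

For example, Meyer realized the Peano-complete oracles as an $ECOV$-complexity at probability $2/3$ [9, Theorem 3.2.14]. By (b), one family realizes this class at every probability below $1$.

# 3 Characterization of Oracles

## 3.1 Uniformly reflected sets

We first show that a finite part of a successful learner can serve as a certificate.

**Theorem 3.1.1.** *Let $\lambda\in\{E,\varepsilon,C\}$. If $\mathcal L$ uniformly reflects $A$ for $\lambda COV$, then $A$ is self-certifying.*

PROOF. Take a $\lambda$-space $\mathcal G$ with an $A$-r.e. cover $W$, and let $\Gamma$ be the functional for $\mathcal G$.

A *table* $\alpha$ is a finite partial map from nonempty sequences to $\mathbb N\cup\{\bot\}$ whose domain is closed under nonempty prefixes. Let $\sigma^-$ be $\sigma$ without its last entry, and read $\alpha(\sigma^-)$ as $\bot$ if $\sigma^-$ is empty. Call $\alpha$ *admissible* if every $\sigma\in\operatorname{dom}\alpha$ with $\alpha(\sigma)\ne\alpha(\sigma^-)$ satisfies both of the following.

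1. Either $\alpha(\sigma^-)=\bot$ or $\operatorname{range}(\sigma)\not\subseteq G_{\alpha(\sigma^-)}$.
2. $\alpha(\sigma)\neq\bot$, and $(\operatorname{range}(\sigma),\alpha(\sigma))$ is a safe pair.

Admissibility is a $\Pi_2$ property. Every table contained in $M_W$ is admissible.

Conversely, extend an admissible table to a learner by applying the rule of $M_W$ outside its domain. This learner is conservative. On a text for a member $L$, each hypothesis it adopts either equals $L$ or omits an element of $L$. From some time on, it follows the rule of $M_W$. The proof of Lemma 2.1.1(a) uses nothing else, so the extension $COV$-identifies $\mathcal L$.

Let $R(x,a,y)$ say that $y$ codes an admissible table $\alpha$ and that $\Gamma^\alpha(x)$ halts with output $a$, asking only questions in $\operatorname{dom}\alpha$. This relation is $\Pi_2$. It implies $A(x)=a$, because $\alpha$ extends to a successful learner.

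Finally, $M_W\le_TA$. So $A$ can run $\Gamma^{M_W}(x)$ and compute the code $w(x)$ of a table contained in $M_W$ that answers all its questions. Then $R(x,A(x),w(x))$ holds. ⋄

For the converse we turn certificates into a rate of growth. The compactness argument below is the standard one for $\Pi_2$ singletons (cf. [3, 5, 6]). The additional point is the $\Sigma_2$ definability of the function.

**Lemma 3.1.2.** *If $A$ is self-certifying, there are a function $f$ and a Turing functional $\Delta$ such that*

*(a) the relation $n\le f(k)$ is $\Sigma_2$;*

*(b) $f$ has an $A$-recursive majorant;*

*(c) $\Delta^g=A$ for every majorant $g$ of $f$.*

PROOF. Let $R$ and $w=\Psi^A$ be as in Definition 1.2.2. Write $R(x,a,y)$ as $\forall m\,\exists s\;R_0(x,a,y,m,s)$ with $R_0$ recursive.

For $k=\langle x,m\rangle$ and a binary string $\sigma$, let $P(k,\sigma)$ say the following: $x<|\sigma|$, the computation $\Psi^\sigma(x)$ halts within $|\sigma|$ steps with some output $y$, and $R_0(x,\sigma(x),y,m,s)$ holds for some $s\le|\sigma|$. The relation $P$ is recursive.

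A set $Z$ satisfies $\forall k\,\exists l\;P(k,Z{\restriction}l)$ exactly when $\Psi^Z$ is total and $R(x,Z(x),\Psi^Z(x))$ holds for all $x$. Hence
$$Z=A\iff\forall k\,\exists l\;P(k,Z{\restriction}l).\tag{2}$$
Let $h(k)$ be the least $l$ with $P(k,A{\restriction}l)$. Then $h\le_TA$.

Call $n$ *large for* $k$ if some binary string $\sigma$ with $|\sigma|\le n$ satisfies
$$P(k,\sigma)\qquad\text{and}\qquad\forall x<|\sigma|\ \exists y\le n\ R(x,\sigma(x),y).$$
This relation is $\Pi_2$. The maximum of $h(k)$ and the values $w(x)$ for $x<h(k)$ is large for $k$. Let $f(k)$ be the least number large for $k$. Then (a) and (b) hold. Any string witnessing largeness is an initial segment of $A$, so $h(k)\le f(k)$.

Let $g$ be a majorant of $f$. Consider the binary strings $\sigma$ such that, for each $k<|\sigma|$ with $g(k)\le|\sigma|$, some $l\le g(k)$ satisfies $P(k,\sigma{\restriction}l)$. They form a tree that is recursive uniformly in $g$. Since $g\ge h$, the set $A$ is a path, and by (2) it is the only path.

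To compute $A(x)$, search for a length greater than $x$ at which all strings of the tree have the same bit at position $x$, and output that bit. König's lemma guarantees that the search ends. This defines $\Delta$. ⋄

The next lemma lets us treat monotonic learning at the same time.

**Lemma 3.1.3.** *Suppose that the universe is divided into cells and markers, and that the sets of a hypothesis space are divided into blocks, with the following properties. Sets in different blocks are disjoint. Each marker lies in at most one set. Within a block, the cell parts of the sets are linearly ordered by inclusion. Then every list learner obeys the monotonicity condition on all texts for members.*

PROOF. Suppose that, on a text for $L$, the learner changes from $H$ to $H'$ after seeing the data $D$. Then $D\not\subseteq H$ and $D\subseteq H'$. Both hypotheses contain the first datum, so $H$, $H'$ and $L$ lie in one block.

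If $D$ contains a marker, then $H'=L$. Otherwise $H'$ has a cell outside $H$, and so contains all cells of $H$. Moreover, $H\cap L$ contains no marker, because $H\ne L$. In both cases $H\cap L\subseteq H'$. The condition for arbitrary $x<y$ follows by induction on the number of changes. ⋄

**Theorem 3.1.4.** *Let $A$ be self-certifying and $\lambda\in\{E,\varepsilon,C\}$. Some family in $\lambda COV_{prob}(1/2)\cap\lambda MON_{prob}(1/2)$ uniformly reflects $A$ for both $\lambda COV$ and $\lambda MON$.*

PROOF. Take $f$ and $\Delta$ from Lemma 3.1.2.

*Proper and class preserving spaces.* Let $X_k$ be the constant function with value $k$, and put $t(X_k)=f(k)$. The solutions of $(X,t)$ are the majorants of $f$. The proof of Theorem 2.2.1 shows, using list learners, that $\mathcal L(X,t)$ belongs to $ECOV[A]$ and to $ECOV_{prob}(1/2)$.

Take the members with spine $X_k$ as the $k$-th block. By (P2) and (P3), Lemma 3.1.3 applies. So the same learners are monotonic.

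Now fix a class preserving space, and let $M$ identify the family conservatively or monotonically. Lemma 2.1.1(b) enumerates a cover uniformly in $M$. Claim 2 of Theorem 2.2.1 turns it into a solution $\psi$ for the listing $X'$ of spines. Given $k$, find $h\in\operatorname{dom}\psi$ with $X'_h(0)=k$, and put $g(k)=\psi(h)$. Then $g\ge f$, so $\Delta^g=A$. The whole procedure is uniform in $M$.

*Class comprising spaces.* Here we use finite sublanguages, so that an overly large guess can be recognized by finitely many membership tests. This device appears in [9, Theorem 2.2.1], where it is credited to Lange and Zeugmann.

The cells are now the pairs $(k,x)$. Put
$$U_k=\{(k,x)\mid x\in\mathbb N\},\qquad F(k,n)=\{(k,x)\mid x\le n\}.$$
Write $n\le f(k)$ as $\exists j\,\forall d\;Q(k,n,j,d)$ with $Q$ recursive. Let $F_{k,n,j}$ consist of $F(k,n)$ together with the marker $\#(k,n,j,d)$ for the least $d$ at which $Q(k,n,j,d)$ fails, if there is one. The indexed family lists all $U_k$ and all $F_{k,n,j}$. Thus $F(k,n)$ is a member exactly when $n\le f(k)$.

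As hypothesis space, take the family together with all sets $F(k,n)$. Let $W_0$ consist of the pairs $(F,F)$ where $F$ is some $F(k,n)$ or a marked member. This is an r.e. set of safe pairs, and it describes every member other than the $U_k$.

If $g\le_TA$ is a majorant of $f$, adding the pairs $(\{(k,g(k)+1)\},U_k)$ gives an $A$-r.e. cover. A fair choice between $W_0$ and the list of all pairs $(\emptyset,U_k)$ gives success probability at least $1/2$ without an oracle. By Lemma 3.1.3, with one block for each $k$, these conservative learners are also monotonic.

Finally, let $M$ identify the family conservatively or monotonically with respect to any space $\mathcal G$. Let $g(k)$ be the least $n$ such that the hypothesis of $M$ on $(k,0),\dots,(k,n)$ contains $F(k,n+1)$. It exists because $M$ learns $U_k$, and it is computable uniformly in $M$.

Suppose that $n=g(k)\le f(k)$. Then $F(k,n)$ is a member, and we may extend the input to a text for it. A conservative learner never abandons its overly large hypothesis. A monotonic learner must eventually output $F(k,n)$, and from that point we may continue with a text for $U_k$. On that text it has dropped the correct element $(k,n+1)$. Both cases are impossible. Hence $g\ge f$ and $\Delta^g=A$. ⋄

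PROOF (of Theorem 1.3.1). Part (a) follows from Theorems 3.1.1 and 3.1.4. The necessity in (b) follows from Lemma 2.1.2.

Let $A\le_T\mathcal K$. The relation $A(x)=a$ is $\Pi_2$, so $A$ is self-certifying with $w=0$. Take $(X,t)$ from the first part of the preceding proof. Since $f$ has an $A$-recursive majorant, both $A$ and $\mathcal K$ belong to $\mathrm{Sol}_E(X,t)$. By Theorems 2.3.1 and 2.2.1, the family $\mathcal L(Y,t^*)$ belongs to $ECOV[A]$ and to every $ECOV_{prob}(q)$ with $q<1$.

As before, a conservative learner for any fixed class preserving space uniformly yields a solution $\psi$ for the listing $Y'$ of spines. Given $k$, find $h\in\operatorname{dom}\psi$ such that $Y'_h(0)$ has first component $k$. Then $\psi(h)\ge t^*(Y'_h)=f(k)$. Applying $\Delta$ to the resulting majorant computes $A$. ⋄

## 3.2 The degrees of self-certifying sets

By Theorem 1.3.1(a), being self-certifying depends only on the Turing degree. We now locate these degrees.

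**Theorem 3.2.1.**

*(a) If $J\le_T\mathcal K$, $J\le_TA$, and $A$ is r.e. in $J$, then $A$ is self-certifying.*

*(b) If $A$ is self-certifying, then $A\oplus\mathcal K$ has degree r.e. in $\mathcal K$.*

*(c) Some self-certifying set is Turing incomparable with $\mathcal K$.*

PROOF. (a) Let $R(x,1,y)$ say that $x$ enters $A$ within $y$ steps of its enumeration relative to $J$. Let $R(x,0,y)$ say that $x\notin A$. Both relations are $\Pi_2$. Using $A$, and hence $J$, we compute the entry time if $x\in A$, and otherwise take the witness $0$.

(b) We adapt the argument of [7, Theorem 3]. Enumerate the complement of $R$ relative to $\mathcal K$. Let $A_s(x)=a$, where $\langle a,y\rangle$ is least such that $a\le1$ and $(x,a,y)$ has not been enumerated by step $s$. This is a total $\mathcal K$-recursive approximation, since $(x,A(x),w(x))$ is never enumerated.

Every triple with $a\ne A(x)$ is eventually enumerated. So $A\oplus\mathcal K$ can find a step by which this has happened for all such triples with $\langle a,y\rangle<\langle A(x),w(x)\rangle$. From that step on, $A_s(x)=A(x)$. Hence the set
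$$D=\{(x,s)\mid\exists s'>s\ \ A_{s'}(x)\ne A_s(x)\}$$
is r.e. in $\mathcal K$ and recursive in $A\oplus\mathcal K$. Conversely, $D\oplus\mathcal K$ computes $A(x)$ by finding $s$ with $(x,s)\notin D$ and evaluating $A_s(x)$.

(c) We use two theorems of Sacks (see [11]). First, there is an r.e. set $J<_T\mathcal K$ with $J'\equiv_T\mathcal K'$. Second, the splitting theorem relative to $J$ says that, if $D$ and $N$ are r.e. in $J$ and $N\not\le_TJ$, then $D$ is the disjoint union of sets $D_0,D_1$, r.e. in $J$, with $N\not\le_TD_i\oplus J$ for both $i$.

Take $D=J'$ and $N=\mathcal K$. Both sets $D_i\oplus J$ are self-certifying by (a), and neither computes $\mathcal K$. At least one is not recursive in $\mathcal K$, because $J'$ is not. ⋄

Combining this with Theorem 1.3.1 gives the following. Part (b) extends [9, Corollary 3.2.7], which concerns proper conservative learning and oracles below $\mathcal K$.

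**Corollary 3.2.2.** *Let $\lambda\in\{E,\varepsilon,C\}$.*

*(a) A set $A\ge_T\mathcal K$ is uniformly reflected for $\lambda COV$ if and only if its degree is r.e. in $\mathcal K$.*

*(b) If $A$ is self-certifying, $B$ is arbitrary and $\mu\in\{COV,MON\}$, then $\lambda\mu[A]\subseteq\lambda\mu[B]$ if and only if $A\le_TB$.*

Even without uniformity, Meyer's theorem does not extend to all sets below $\mathcal K'$. Recall that $Z$ is *2-generic* if, for every $\Sigma_2$ set $S$ of binary strings, some initial segment of $Z$ either lies in $S$ or has no extension in $S$. There are 2-generic sets recursive in $\mathcal K'$, and none is recursive in $\mathcal K$. The next proof follows [8, Theorem 2], one jump higher.

**Theorem 3.2.3.** *If $Z$ is 2-generic and $\lambda\in\{E,\varepsilon,C\}$, then neither $Z$ nor $Z\oplus\mathcal K$ is reflected for $\lambda COV$.*

PROOF. Let $J\in\{\emptyset,\mathcal K\}$, and suppose that a procedure with oracle $Z\oplus J$ enumerates a cover. Let $S$ be the set of strings $\sigma$ for which the procedure, using $\sigma$ and $J$, lists something other than a safe pair. The set $S$ is $\Sigma_2$ and contains no initial segment of $Z$. So some $\sigma_0\sqsubseteq Z$ has no extension in $S$.

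The outputs obtained from all extensions of $\sigma_0$ form a $J$-r.e. set of safe pairs containing the original cover. Thus $J$ belongs to the oracle complexity, although $Z\oplus J\not\le_TJ$. ⋄

## 3.3 When reflection is not uniform

Least degrees that cannot be recovered uniformly are known for moduli [3], selector functions [8] and isomorphisms [2]. As in [2, 3], we use a tree on which following several branches reveals a jump. We force every solution of a bounding problem either to reveal $\mathcal K$ or to concentrate on finitely many branches, one of which is $A$.

PROOF (of Theorem 1.3.3). Let $(\mathcal K_s)$ be a recursive enumeration of $\mathcal K$, and let $m(l)$ be the least $s$ with $\mathcal K_s{\restriction}l=\mathcal K{\restriction}l$. Let $(S_n)$ be a $\mathcal K$-recursive enumeration of $S=\mathcal K'$, and let $f(k)$ be the least $n$ with $S_n{\restriction}k=S{\restriction}k$. The relation $n\le f(k)$ is $\Sigma_2$.

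*The set $A$.* Let $(\Phi_e)$ list the Turing functionals. Computations with a finite oracle $\eta$ are limited to $|\eta|$ steps. We define a $\mathcal K$-recursive map $\theta$ on binary strings, sending the empty string to itself.

If $|\alpha|=\langle e,x\rangle$ and $a\in\{0,1\}$, put $\eta=\theta(\alpha)\,a\,0^{m(|\alpha|+1)}$. Let $\theta(\alpha a)$ be the first $\eta'\sqsupseteq\eta$ for which $\Phi_e^{\eta'}(x)$ halts, or $\eta$ if there is none. Then $|\theta(\alpha)|\ge\max(|\alpha|,m(|\alpha|))$ for all $\alpha$. Put
$$A=\bigcup_l\theta(S{\restriction}l).$$
Since $S(l)=A(|\theta(S{\restriction}l)|)$, we have $A\oplus\mathcal K\equiv_TS$. In particular, $A\not\le_T\mathcal K$.

**Claim 1.** *$A$ is not self-certifying.*

*Proof (of the claim).* Suppose that $R$ and $w=\Phi_e^A$ satisfy Definition 1.2.2. By construction, $\Phi_e(x)$ already halts with oracle $\theta(S{\restriction}(\langle e,x\rangle+1))$. Let $z(x)$ be the largest output of the halting computations $\Phi_e^{\theta(\alpha)}(x)$ with $|\alpha|=\langle e,x\rangle+1$. Then $z\le_T\mathcal K$ and $z\ge w$.

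Thus $A(x)=a$ is equivalent to the $\Pi_2$ condition $\exists y\le z(x)\;R(x,a,y)$. Both $A$ and its complement are $\Pi_2$, so $A\le_T\mathcal K$, a contradiction. *end (of Proof)*

*The tree $T$.* Choose $\Psi$ with $f=\Psi^{A\oplus\mathcal K}$. Write $\Psi(\sigma,\kappa,k)=n$ if $|\sigma|=|\kappa|\ge k$ and $\Psi^{\sigma\oplus\kappa}(k)$ halts with output $n$ within $|\sigma|$ steps. Let $T$ consist of the binary strings $\sigma$ such that

1. $\sigma\sqsubseteq\theta(\alpha)$ for some $\alpha$ of length $|\sigma|$, and
2. whenever $\Psi(\sigma,\mathcal K{\restriction}|\sigma|,k)=n$, we have $n\ge f(k)$ and $\sigma{\restriction}k=\theta(S_n{\restriction}k){\restriction}k$.

The set $T$ is $\Pi_2$, is closed under prefixes, and contains all initial segments of $A$. It has two further properties.

- **(T1)** If $\sigma\in T$ and $\Psi(\sigma,\mathcal K{\restriction}|\sigma|,k)$ is defined, then $\sigma{\restriction}k=A{\restriction}k$.
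- **(T2)** Among any $2^l+1$ pairwise incomparable strings in $T$, one has length at least $m(l)$.

Property (T1) holds because $n\ge f(k)$ gives $S_n{\restriction}k=S{\restriction}k$. For (T2), every string in $T$ shorter than $m(l)$ is a prefix of one of the $2^l$ strings $\theta(\alpha)$ with $|\alpha|=l$.

*The bounding problem.* Effectively number the triples $i=(k,\sigma,s)$ for which $\Psi(\sigma,\mathcal K_s{\restriction}|\sigma|,k)$ is defined. Call $i$ *live* if $\mathcal K_s{\restriction}|\sigma|=\mathcal K{\restriction}|\sigma|$. Otherwise call it *dead*, and let $d(i)$ be the least $d>s$ with $\mathcal K_d{\restriction}|\sigma|\ne\mathcal K_s{\restriction}|\sigma|$. Define
$$X_i(x)=\begin{cases}\langle k,i+1\rangle&\text{if $i$ is dead and }d(i)\le x,\\ \langle k,0\rangle&\text{otherwise,}\end{cases}
\qquad
t(X_i)=\begin{cases}f(k)&\text{if $i$ is live,}\\ d(i)&\text{if $i$ is dead and }\sigma\notin T,\\ 0&\text{if $i$ is dead and }\sigma\in T.\end{cases}$$
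The sequence $X$ is uniformly recursive. Live indices give the same function exactly when they have the same $k$, and each dead index gives a function of its own. So $t$ is well defined. The relation $n\le t(X_i)$ is $\Sigma_2$, because the complement of $T$ is $\Sigma_2$. For every $k$ there is a live index $(k,\sigma,s)$ with $\sigma\sqsubseteq A$.

**Claim 2.** *$A\in\mathrm{Sol}_E(X,t)$.*

*Proof (of the claim).* If $\sigma\sqsubseteq A$, put $\psi(i)=\Psi(\sigma,\mathcal K_s{\restriction}|\sigma|,k)$. This equals $f(k)$ when $i$ is live, and $t(X_i)=0$ when $i$ is dead. For the other indices, wait until $i$ is seen to be dead and put $\psi(i)=d(i)$. The domain contains all dead indices and a live index for each $k$. *end (of Proof)*

**Claim 3.** *If $\psi$ is a partial $B$-recursive solution, then $A\le_TB$.*

*Proof (of the claim).* For every $k$, the domain of $\psi$ contains a live index with first component $k$. If $\mathcal K\le_TB$, then $B$ can find one. So $B$ computes a majorant of $f$, and hence $S$ and $A$.

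Assume now that $\mathcal K\not\le_TB$. Call $i\in\operatorname{dom}\psi$ *serious* unless it is dead with $d(i)\le\psi(i)$. Call a string serious if it belongs to a serious index. The serious indices are $B$-r.e. and include all live indices in $\operatorname{dom}\psi$. By the definition of $t$,
$$\text{every serious index whose string lies outside $T$ is live.}\tag{3}$$

Suppose that there are arbitrarily large antichains of serious strings. Given $l$, the oracle $B$ can then find $2^l+1$ serious indices $(k,\sigma,s)$ whose strings are pairwise incomparable and have length at least $l$. Let $z$ be the maximum of their lengths $|\sigma|$ and their stages $s$.

If all these strings lie in $T$, then $z\ge m(l)$ by (T2). Otherwise one of the indices is live by (3), and its stage is at least $m(l)$. In both cases $\mathcal K_z{\restriction}l=\mathcal K{\restriction}l$. So $B$ computes $\mathcal K$, a contradiction.

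Hence there is an antichain $\sigma_1,\dots,\sigma_N$ of serious strings of maximum size. Every serious string is comparable with some $\sigma_j$. The serious extensions of each $\sigma_j$ form a chain, since two incomparable ones could replace $\sigma_j$ and enlarge the antichain.

For every $k$ there is a live serious index with first component $k$, and its string has length at least $k$. So one $\sigma_j$ is extended by such strings for infinitely many $k$. The union $Z$ of the serious extensions of this $\sigma_j$ is an infinite $B$-recursive sequence.

Suppose that some initial segment of $Z$ lies outside $T$. By (3), all serious indices whose strings extend it are live. These indices are $B$-r.e. and have arbitrarily long strings, so again $B$ computes $\mathcal K$. Therefore all initial segments of $Z$ lie in $T$. By (T1), $Z{\restriction}k=A{\restriction}k$ for infinitely many $k$. Thus $A=Z\le_TB$. *end (of Proof)*

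Claims 2 and 3 give $\mathrm{Sol}_E(X,t)=\{B\mid A\le_TB\}$. By Theorem 2.2.1, the family $\mathcal L(X,t)\in ECOV_{prob}(1/2)$ reflects $A$ for $ECOV$. ⋄

# Summary and Conclusions

For uniform reflection by conservative learning, Meyer's condition $A\le_T\mathcal K$ can be replaced by a necessary and sufficient one: $A$ is self-certifying. This holds for all three kinds of hypothesis space, and probability $1/2$ is always attainable. Her original condition is the exact one for proper and class preserving learning at probabilities strictly between $1/2$ and $1$.

For proper and class preserving conservative learning, the nonempty oracle complexities that occur depend on $p\in(0,1]$ in only three steps. All solution classes of bounding problems occur for $p\le1/2$. Those containing $\mathcal K$ occur for $1/2<p<1$. Only the class of all oracles occurs for $p=1$. This contrasts with the dense hierarchies of the learning classes themselves found in [9].

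Three questions remain open here.

1. For $p\le1/2$ and without uniformity, Theorem 1.3.2 describes the reflected degrees only as the least degrees in solution classes of bounding problems. We have no description as direct as Definition 1.2.2.
2. We have not characterized all oracle complexities for class comprising spaces.
3. For monotonic learning we have proved that being self-certifying is sufficient, and we claim no converse.

# Bibliography

[1] D. Angluin, Inductive inference of formal languages from positive data, *Information and Control* 45 (1980) 117–135.

[2] N. Bazhenov, K. M. Ng, Degrees of categoricity that are not strong, and decidable and bi-embeddable categoricity spectra, arXiv:2612.32139 (2026).

[3] P. M. Gerdes, Harrington's solution to McLaughlin's conjecture and non-uniform self-moduli, arXiv:1012.3427 (2010).

[4] E. M. Gold, Language identification in the limit, *Information and Control* 10 (1967) 447–474.

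[5] M. Groszek, T. Slaman, Moduli of computation, conference talk, Buenos Aires (2007).

[6] C. G. Jockusch, T. G. McLaughlin, Countable retracing functions and $\Pi^0_2$ predicates, *Pacific Journal of Mathematics* 30 (1969) 67–93.

[7] I. Sh. Kalimullin, Notes on degrees of relative computable categoricity, arXiv:2207.08316 (2022).

[8] I. Sh. Kalimullin, Degrees of selector functions and relative computable categoricity, arXiv:2305.18581 (2023).

[9] L. Meyer, *Probabilistic Learning of Indexed Families under Monotonicity Constraints: Hierarchy Results and Complexity Aspects*, Dissertation, Albert-Ludwigs-Universität Freiburg (2001).

[10] L. Meyer, Aspects of complexity of probabilistic learning under monotonicity constraints, *Theoretical Computer Science* 268 (2001) 275–322.

[11] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer (1987).

[12] F. Stephan, Noisy inference and oracles, *Theoretical Computer Science* 185 (1997) 129–157.

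[13] R. Wiehagen, A thesis in inductive inference, in: *Nonmonotonic and Inductive Logic*, Lecture Notes in Artificial Intelligence 543, Springer (1991) 184–207.

[14] T. Zeugmann, S. Lange, S. Kapur, Characterizations of monotonic and dual monotonic language learning, *Information and Computation* 120 (1995) 155–173.
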